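# The Logging Cost of Off-Policy Evaluation via Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

Action embeddings reduce the variance of off-policy evaluation, but their importance weights depend on the probabilities of actions that were not taken. A standard log does not contain these. We determine, up to universal constants, how many extra bits must be logged when the embedding is chosen after the data are collected.

Our first result covers every finite problem whose context distribution, logging policy, and finite list of candidate embeddings and target policies are known when the log format is designed. The logger writes $L\ge 20$ extra bits in expectation, using a shared random seed and without seeing the rewards. The minimax mean squared error is then of the order of the best achievable sum of squared bias, variance, and a storage term $\mathcal G^2/L$, where $\mathcal G$ is a Gaussian complexity of the weights.

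Our second result covers a logger that knows neither the embedding nor the target, and an analyst who does not know the logging policy. Suppose that actions have no direct effect on rewards, that each embedding value used by the target has logging probability at least $1/S$ with $S\ge12$, that there are $K\ge 2S$ actions, and that the vanilla importance weights are at most $W\ge S$. The minimax mean squared error from $n$ rounds is of order
$$\min\Big\{1,\ \frac Wn,\ \frac Sn+\frac{S^2\log(K/S)}{L}\Big\}.$$
Recording spare draws from the logging policy attains the last term. The lower bound holds even if the logger sees all rewards and compresses all rounds jointly.

## 1 Introduction

Recommender systems and search engines keep logs so that new policies can be assessed before deployment, a task known as *off-policy evaluation* (OPE). The usual advice is to store the context, the action, the reward, and the probability with which that action was chosen (Bottou et al., 2013; Agarwal et al., 2016). This one probability is enough for inverse propensity score (IPS) weighting, whichever target policy is proposed later. However, the variance of IPS grows with the number of actions, and this cannot be avoided in the worst case without further structure (Wang et al., 2017).

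Saito and Joachims (2022) showed that *action embeddings* can supply such structure. Their Marginalized IPS (MIPS) estimator divides by the total logging probability of all actions that share the observed embedding. If the embedding is fixed in advance, this number can simply be logged. But their paper and its successors find that the embedding is best selected or learned after the data are in (Cief et al., 2024). By then the logging distribution may be gone, because the model has been retrained, the candidate list has been discarded, or the data have passed to another party. Keeping the whole distribution takes one number per action per round, which is impractical in the large action spaces that MIPS is meant for.

We determine how much must be kept. We first show that, for any finite problem with a known law and a known list of candidate embeddings and targets, the bias-variance trade-off acquires exactly one more term. This term is a squared Gaussian complexity of the importance weights divided by the number of bits. The characterization is tight up to universal constants at every sample size, among loggers that do not see the rewards.

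We then treat embeddings that are entirely unknown at logging time, and obtain an explicit minimax rate under the no direct effect assumption. Suppose MIPS reduces the weights from $W$ to a much smaller $S$. In the worst case over logging policies, realizing this gain takes $\Theta(S\log(K/S))$ bits per round. With no extra bits, no estimator improves on the rate of IPS. The lower bound holds even when the analyst only selects a subset of $d\ge 6\log_2S$ binary action features. We attain it with an unbiased estimator that is simple to implement.

## 2 Off-Policy Evaluation with a Limited Log

We use the contextual bandit model of Saito and Joachims (2022). Related work is discussed in Appendix A. A context $x\sim p(x)$ is drawn from a finite set $\mathcal X$, the logging policy draws an action $a\sim\pi_0(a|x)$ from a finite set $\mathcal A$, and a reward $r\in[0,1]$ with mean $q(x,a)$ follows. From $n$ independent rounds, we wish to estimate the value $V(\pi):=\mathbb E_{p(x)\pi(a|x)}[q(x,a)]$ of a target policy $\pi$ with small mean squared error (MSE). Unmarked expectations refer to the logging policy.

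An embedding $\phi$ assigns a value $e=\phi(a)$ to each action. Let $p(e|x,\pi):=\sum_{a:\phi(a)=e}\pi(a|x)$. IPS and MIPS average the rewards with the *vanilla* and *marginal* weights, respectively:
$$w(x,a):=\frac{\pi(a|x)}{\pi_0(a|x)},\qquad w(x,e):=\frac{p(e|x,\pi)}{p(e|x,\pi_0)}.$$
Some of our results use the following conditions.

**Assumption 2.1** (No Direct Effect). The reward distribution depends on $a$ only through $\phi(a)$, given $x$.

**Assumption 2.2** (Coverage at Level $S$). If $p(e|x,\pi)>0$, then $p(e|x,\pi_0)\ge 1/S$.

For a deterministic target, Assumption 2.2 says exactly that $w(x,e)\le S$. Under both assumptions, MIPS with the true weights is unbiased and has MSE at most $\mathbb E[w(x,e)^2]/n\le S/n$.

We now separate the *logger*, who runs $\pi_0$, from the *analyst*, who later chooses $\phi$ and $\pi$. Write $z=(x,a)$. Each round leaves a *base log* $y=Y(z)$, where $Y$ is a fixed map. Typically $y$ holds the recorded features, the action, and the propensity $\pi_0(a|x)$.

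**Definition 2.3** (Logging Scheme). In a scheme with budget $L$, the two parties share a random seed $\omega$ that is independent of the data. The logger writes a binary message $m$ about the $n$ rounds, with expected length at most $L$. The code is prefix-free and may depend on $\omega$ and the base logs. The analyst estimates $V(\pi)$ from $m$, $\omega$, and $(y_i,r_i)_{i\le n}$.

The base logs and rewards are free, so $L$ counts only extra storage. We write $\lesssim$ and $\asymp$ for relations that hold up to universal constants. Entropy $H$ and mutual information $I$ are in nats.

## 3 The Bias-Variance-Storage Trade-off

Table 1 shows why the propensity is not enough. Actions $a_1,a_2,a_4$ have embedding $e_1$, action $a_3$ has another embedding, and the target always plays $a_4$. The base log holds only the action and its propensity. An unbiased weight computed from it must equal 2 on $a_1$ because of $x_1$, and 2 on $a_2$ because of $x_2$. It then counts $x_3$ twice.

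**Table 1.** Equal propensities can hide different marginal weights.

| | $\pi_0(a_1\vert x)$ | $\pi_0(a_2\vert x)$ | $\pi_0(a_3\vert x)$ | logged propensity | $w(x,e_1)$ |
|---|---|---|---|---|---|
| $x_1$ | 1/2 | 0 | 1/2 | 1/2 | 2 |
| $x_2$ | 0 | 1/2 | 1/2 | 1/2 | 2 |
| $x_3$ | 1/2 | 1/2 | 0 | 1/2 | 1 |

One extra bit per round repairs this example. The difficulty is to write one message that serves many embeddings.

In this section, $x$ includes everything that determines the logging distribution, such as the model version and the retrieved candidates. The scheme may be designed with knowledge of $p(x)$ and $\pi_0$, but the analyst sees $z_i$ only through the log. There are $J$ *candidates*, one of which the analyst will choose. Candidate $j$ consists of a target $\pi_j$ and a reward model
$$q=(1+h)/2,\qquad h\in\mathcal H_j,$$
where $\mathcal H_j$ is a nonempty, closed, convex set of functions $\mathcal X\times\mathcal A\to[-1,1]$ with $\mathcal H_j=-\mathcal H_j$. The main example is
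$$\mathcal H_j=\{h:\ |h|\le1,\ \ |h(x,a)-h(x,b)|\le\gamma_j\text{ whenever }\phi_j(a)=\phi_j(b)\}.$$
Here $\gamma_j=0$ rules out a direct effect on the mean reward, and $\gamma_j>0$ allows a bounded one. A stochastic embedding with finitely many values is covered by treating the pair $(a,e)$ as the action. No support condition is needed.

The message is a function of $(z_1,\dots,z_n,\omega)$, so it does not depend on the rewards. The minimax MSE is
$$R(n,L):=\inf_{\text{schemes}}\ \max_{j\le J}\ \sup\ \mathbb E\big[(\hat V_j-V(\pi_j))^2\big],$$
where the supremum is over reward distributions whose mean lies in model $j$.

### 3.1 Theoretical Analysis

Let $\mathbf w=(w_1,\dots,w_J)$ be any real functions of $z$, one per candidate. We measure the worst-case bias of weighting by $w_j$ through
$$\mathrm{Bias}_j(w_j):=\sup_{h\in\mathcal H_j}\big|\mathbb E[w_j(z)h(z)]-\mathbb E_{p(x)\pi_j(a|x)}[h(x,a)]\big|.$$
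The next quantity measures how hard the weights are to record.

**Definition 3.1** (Gaussian Complexity of the Weights).
$$\mathcal G(\mathbf w)^2:=\sup\ \sum_{j=1}^J\big(\mathbb E[g_j\,w_j(z)]\big)^2.$$
The supremum is over all joint distributions of $(z,g)$ in which $z$ follows the logging distribution, $g\sim\mathcal N(0,I_J)$, and $g$ is independent of the base log $y=Y(z)$.

Thus $\mathcal G$ is large when the unlogged part of a round can move many weights in unrelated directions. It governs the cost of transmitting all the weights without bias.

**Proposition 3.2** (Unbiased Compression). Call a random vector $\hat{\mathbf w}\in\mathbb R^J$ *unbiased* if $\mathbb E[\hat{\mathbf w}\,|\,z]=\mathbf w(z)$. There is a universal constant $\kappa$ such that the following hold.

(a) For every $B>0$ and $\Gamma>\mathcal G(\mathbf w)$, there is an unbiased $\hat{\mathbf w}$ with finitely many values such that
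$$I(z;\hat{\mathbf w}\,|\,y)\le B\ln2,\qquad \max_j\mathbb E[(\hat w_j-w_j)^2]\le\kappa\Gamma^2/B.$$

(b) Every square-integrable unbiased $\hat{\mathbf w}$ satisfies
$$\mathcal G(\mathbf w)^2\le 2\,I(z;\hat{\mathbf w}\,|\,y)\,\max_j\mathbb E[\hat w_j^2].$$

The proof is in Appendix B.1. Part (a) writes the weights as a sum of increasingly fine corrections and transmits a random subset of them. Talagrand's majorizing measure theorem makes this efficient without any logarithmic loss.

Our first main result shows that compressed weights are optimal among all schemes, including those with biased or nonlinear estimators.

**Theorem 3.3** (Minimax MSE with a Limited Log). In the setting of this section, define
$$\Psi(n,L):=\inf_{\mathbf w}\Big\{\max_{j\le J}\Big[\mathrm{Bias}_j(w_j)^2+\frac{\mathbb E[w_j^2]}{n}\Big]+\frac{\mathcal G(\mathbf w)^2}{L}\Big\}.$$
There is a universal constant $c$ such that, for every finite problem, every list of candidates, every $n\ge1$, and every $L\ge20$,
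$$\frac{\Psi(n,L)}{185}\ \le\ R(n,L)\ \le\ c\,\Psi(n,L).$$
If $L\ge20n$, the upper bound is attained by encoding each round separately. The proof is in Appendix B.2.

The first two terms are the familiar trade-off between coarse and fine embeddings. The third depends on the total number of bits and not on $n$. It cannot be reduced by collecting more rounds and describing each in less detail.

Three simple cases help to interpret $\mathcal G$. First, if the weights are functions of the base log, then $\mathcal G=0$. This is the case for IPS when the targets use only recorded features, and it explains why one propensity serves all such targets. Second, Cauchy-Schwarz gives $\mathcal G^2\le\sum_j\mathbb E[\mathbb V(w_j|y)]$, which corresponds to spending a few bits on each candidate. Third, suppose $|w_j|\le w_{\max}$ and that, for each $y$, the functions $j\mapsto w_j(z)$ with $Y(z)=y$ have pseudo-dimension at most $d_0\ge1$. Then Dudley's entropy integral and the packing bound of Haussler (1995) give $\mathcal G^2\lesssim d_0w_{\max}^2$, however many candidates there are.

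### 3.2 Nested Embeddings

Embeddings often form a hierarchy, such as a product taxonomy or the prefixes of a semantic item code (Betlei, 2026). Hierarchies are cheap to support.

**Proposition 3.4** (Cost of a Hierarchy). Suppose each $\phi_{j+1}$ refines or equals $\phi_j$, each pair $(\phi_j,\pi_j)$ satisfies Assumption 2.2, and $p(\phi_j(a)|x,\pi_j)$ is a function of the base log. Then the marginal weights $w_j$ of these pairs satisfy
$$\mathcal G(\mathbf w)^2\le20\lceil\log_2 2S\rceil\max_j\mathbb E[w_j^2].$$
The proof is in Appendix B.3.

By Theorem 3.3, when all $\gamma_j=0$, a budget of $O(\log 2S)$ bits per round gives MSE $\lesssim\max_j\mathbb E[w_j^2]/n$. This budget does not depend on the depth of the hierarchy, the number of actions, or the number of targets.

## 4 Embeddings That Are Unknown at Logging Time

We now drop the list of candidates. The base log is $(x,a,\pi_0(a|x))$, so the context is fully recorded. The analyst knows $p(x)$, $\phi$, and $\pi$, but not $\pi_0$. The logger knows $p(x)$ and $\pi_0$, but not $\phi$ or $\pi$. In this section the message may also depend on the rewards. A single scheme must work, and respect its budget, on every instance. Let $K:=|\mathcal A|$.

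### 4.1 The Resampled MIPS Estimator

Set $\beta:=1-1/(2S)$. In round $i$, the logger samples an integer $N_i\ge0$ with $\mathbb P(N_i\ge t)=\beta^t$. It takes $N_i$ independent *spare draws* from $\pi_0(\cdot|x_i)$ and stores them as an unordered multiset. These actions are never played.

Having chosen $\phi$, the analyst puts the spare draws in a uniformly random order. Let $T_i$ be the number of draws before the first one with embedding $e_i=\phi(a_i)$, with $T_i=N_i$ if there is none. The *Resampled MIPS* (RMIPS) estimator is
$$\hat V_{\mathrm{RMIPS}}:=\frac1n\sum_{i=1}^n p(e_i|x_i,\pi)\,Z_i\,r_i,\qquad Z_i:=\sum_{t=0}^{T_i}\beta^{-t}.$$
The waiting time estimates $1/p(e_i|x_i,\pi_0)$, as in geometric resampling (Neu and Bartók, 2013). The factors $\beta^{-t}$ correct for the random truncation.

**Proposition 4.1** (Properties of RMIPS). Under Assumptions 2.1 and 2.2, RMIPS is unbiased and
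$$\mathbb V[\hat V_{\mathrm{RMIPS}}]\le\mathbb V[\hat V_{\mathrm{MIPS}}]+\frac3n\mathbb E[w(x,e)^2r^2]\le\frac{4S}n,$$
where MIPS uses the true weights. If $S\ge12$ and $K\ge2S$, the spare draws take at most $7S\log_2(K/S)$ bits per round in expectation. The proof is in Appendix B.4.

Averaging over $t$ independent lists of spare draws replaces the constant 3 by $3/t$. The scheme needs no shared seed and only sampling access to $\pi_0$.

### 4.2 Theoretical Analysis

Consider all instances with a finite context set and $K$ actions that satisfy Assumptions 2.1 and 2.2 and $w(x,a)\le W$. We allow $W=\infty$, which permits unsupported actions. Let $R^*(n,L)$ be the minimax MSE over this class.

**Theorem 4.2** (Cost of an Unknown Embedding). For $S\ge12$, $K\ge2S$, $W\in[S,\infty]$, $n\ge1$, and $L\ge0$,
$$R^*(n,L)\asymp\min\Big\{1,\ \frac Wn,\ \frac Sn+\frac{S^2\log_2(K/S)}{L}\Big\},$$
where division by $L=0$ gives $\infty$. The three terms are attained by a constant estimate, by IPS, and by RMIPS on as many rounds as the budget allows.

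The lower bound holds already for deterministic targets and embeddings with at most $S$ values. If $\mathcal A=\{0,1\}^d$ with $d\ge6\log_2S$, it holds even when the embedding must be a subset of at most $\log_2S$ coordinates. The proof is in Appendix B.5.

**Does an embedding help if only propensities are logged?** Not in the worst case. At $L=0$ the rate is $\min\{1,W/n\}$, so IPS is rate-optimal even though the analyst knows a valid embedding with good coverage. Estimating the marginal weights from the base log cannot change this without assumptions on $\pi_0$.

**How many bits recover the rate of MIPS?** When $W$ and $n$ exceed a large enough multiple of $S$, MSE $O(S/n)$ requires $\Omega(S\log(K/S))$ bits per round. RMIPS uses this many. No other summary of the logging distribution, such as its most probable actions or a hash of it, improves on spare draws by more than a constant factor in the worst case.

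**What can a record of ordinary size achieve?** Suppose $K\ge S^2$ and each round has $\Theta(\log K)$ extra bits on average, the size of a few action identifiers. The rate is then $\min\{1,W/n,S^2/n\}$. Under this budget, an embedding improves on the rate of IPS only if it reduces the weights below the order of $\sqrt W$.

**How costly is data-driven embedding selection?** Saito and Joachims (2022) select a subset of the embedding dimensions after seeing the data. By the last part of Theorem 4.2, this freedom alone costs $\Omega(Sd)$ bits per round in the regime above.

Fixing an order of the dimensions in advance and selecting only among prefixes is far cheaper. For each prefix, the logger rounds $\min\{S,1/p(e|x,\pi_0)\}$ without bias to an adjacent power of two, using the same uniform random variable for all prefixes. This at most doubles each weight. The rounded values are monotone in the prefix length, so it suffices to record where each power is first reached. That takes $O(\log S\cdot\log d)$ bits. In the setting of Section 3, Proposition 3.4 removes the factor $\log d$.

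## 5 Conclusion and Future Work

We characterized, up to universal constants, the storage needed to use action embeddings that are chosen after logging. For a known finite problem and list of candidates, it is governed by a Gaussian complexity of the weights. For an unknown embedding with no direct effect, spare draws from the logging policy are an optimal record in the worst case.

Several questions remain. The code behind Theorem 3.3 is not computationally efficient and depends on the logging distribution, so efficient codes for particular families of embeddings would be useful. That theorem also does not cover loggers that see the rewards, which could save storage when clicks are rare. Theorem 4.2 is a worst case over logging policies, and a policy with a short description can of course be stored once. Finally, our results are theoretical, and RMIPS has yet to be tested on real logs.

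## Appendix A. Related Work

**Off-Policy Evaluation with Embeddings:** MIPS, the no direct effect assumption, and the selection of embedding dimensions are due to Saito and Joachims (2022). Later work models the remaining direct effect (Saito et al., 2023), marginalizes onto the outcome (Taufiq et al., 2023), or learns the embedding (Cief et al., 2024). These methods take the logging distribution as given or estimate the weights from data. Wang et al. (2017) and Ma et al. (2021) prove minimax bounds for OPE without embeddings or storage constraints.

**Log Design:** Douglas et al. (2026) choose the logging policy, whereas we fix it and choose what to record. The closest recent work in spirit is that of Lee et al. (2026), on what a data release must preserve for OPE, and Shahnazari (2026), on the information cost of a finite alphabet. We are not aware of an earlier bit-rate characterization of the form of Theorem 3.3 or Theorem 4.2.

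**Communication and Sketching:** Estimation from compressed data goes back to Zhang and Berger (1988), and Proposition 3.2(b) is related to the Fisher information bounds of Barnes et al. (2020). In our problem the rewards arrive intact, and only the information needed to weight them is compressed. Kremer et al. (1999) characterize one-way communication under product distributions by the VC dimension. Proposition 3.2 can be viewed as a counterpart for unbiased real-valued answers. Unbiased quantization is also standard in distributed optimization (Alistarh et al., 2017). Liberty et al. (2016) prove that sampling is an essentially optimal sketch for itemset frequencies. Their result does not imply ours, since an OPE estimator need not recover any individual marginal probability. The hidden pairing in Appendix B.5 is inspired by the hidden matching problem (Bar-Yossef et al., 2004).

**Proof Techniques:** The duality between two-point testing and linear estimation comes from Donoho and Liu (1991) and Polyanskiy and Wu (2019). Maximizing a Gaussian correlation over couplings goes back to Fernique. Liu (2025) relates this functional to rate-distortion theory by applying Gaussian process bounds to type classes, and we use the same lifting idea. Removing bias by randomizing a telescoping sum follows Rhee and Glynn (2015).

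## Appendix B. Proofs

We use three elementary facts and two published theorems.

**(F1)** If two distributions of the data have KL divergence at most $1/2$ and their values differ by $\Delta$, then every estimator has average MSE at least $\Delta^2/8$ over the two. Indeed, the average is at least $\Delta^2(1-\mathrm{TV})/4$, and $\mathrm{TV}\le1/2$ by Pinsker's inequality.

**(F2)** The KL divergence of a random sign with mean $\theta$ from a fair sign lies between $\theta^2/2$ and $\theta^2$.

**(F3)** The KL divergence of a distribution with mean $\mu$ from $\mathcal N(0,I)$ is at least $\|\mu\|^2/2$.

**(F4) Majorizing measure theorem** (Talagrand, 2014, Theorem 2.4.1). There is a universal constant $\kappa_0$ with the following property. For a finite set $T$ in Euclidean space, let $G(T):=\mathbb E\max_{t\in T}\langle g,t\rangle$, where $g$ is standard Gaussian. Then there are subsets $T_k\subseteq T$ with $|T_0|=1$ and $|T_k|\le2^{2^k}$ such that
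$$\max_{t\in T}\sum_{k\ge0}2^{k/2}\,\mathrm{dist}(t,T_k)\le\kappa_0G(T).$$
We may take $T_k=T$ for all large $k$.

**(F5) Strong functional representation lemma** (Li and El Gamal, 2018). Let $X,X'$ be finitely valued random variables with mutual information $b$ bits. Then $X'$ can be generated as a function of $X$ and an independent seed, so that given the seed it has a prefix-free code of expected length at most $b+\log_2(b+1)+5$.

### B.1 Proof of Proposition 3.2

**Part (a).** We first control a weighted average of the errors and then their maximum.

*Step 1: coding a point of a finite set.* Let $t\in T$ and take the sets in (F4). Let $t^k$ be a nearest point to $t$ in $T_k$, and put $\Delta_k:=t^k-t^{k-1}$. Then $t=t^0+\sum_{k\ge1}\Delta_k$, and the triangle inequality gives
$$\sum_{k\ge1}2^{k/2}\|\Delta_k\|\le3\kappa_0G(T).$$
Fix $\tau>0$. Select each level $k\ge1$ independently with probability $p_k:=\min\{1,\tau2^{-k/2}\|\Delta_k\|\}$.

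For each selected level, write $k$ in unary, followed by the indices of $t^k$ and $t^{k-1}$. This takes at most $(k+1)+2^k+2^{k-1}\le3\cdot2^k$ bits. End with a stop bit. A decoder who knows $T$ can compute
$$\hat t:=t^0+\sum_{k\text{ selected}}\Delta_k/p_k.$$
We have $\mathbb E\hat t=t$, and
$$\mathbb E[\text{length}]\le1+9\kappa_0\tau G(T),\qquad \mathbb E\|\hat t-t\|^2=\sum_{k:\Delta_k\ne0}\|\Delta_k\|^2\Big(\frac1{p_k}-1\Big)\le\frac{3\kappa_0G(T)}\tau.\tag{1}$$

*Step 2: a block of rounds.* Fix a probability vector $\lambda$ on $\{1,\dots,J\}$ with positive entries. Draw $\ell$ independent copies $z_1,\dots,z_\ell$ of $z$, with base logs $y_1,\dots,y_\ell$. Let $\mathcal C$ be the set of sequences $z'$ that have the same empirical distribution as $z_{1:\ell}$ and satisfy $Y(z'_i)=y_i$ for all $i$. Define
$$T:=\big\{\big(\sqrt{\lambda_j}\,w_j(z'_i)\big)_{i\le\ell,\,j\le J}:\ z'\in\mathcal C\big\}.$$

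Take an independent standard Gaussian array $(g_{ij})$. Let $z^*\in\mathcal C$ attain the maximum in the definition of $G(T)$, and let $\iota$ be an independent uniform index in $\{1,\dots,\ell\}$. Since $z^*$ has the same empirical distribution as the sample, $z^*_\iota$ has the law of $z$. The row $g_\iota$ is standard Gaussian and independent of $Y(z^*_\iota)=y_\iota$. Hence $(z^*_\iota,g_\iota)$ is allowed in Definition 3.1, and Cauchy-Schwarz gives
$$\mathbb E\,G(T)=\ell\sum_j\sqrt{\lambda_j}\,\mathbb E[g_{\iota j}w_j(z^*_\iota)]\le\ell\,\Gamma.\tag{2}$$

Form a message $m'$ by writing the empirical distribution, which takes $O(\log\ell)$ bits for a fixed problem, and then applying Step 1 to the point of $T$ given by $z_{1:\ell}$. The set $T$ is determined by $y_{1:\ell}$ and the empirical distribution. Dividing the decoded coordinates by $\sqrt{\lambda_j}$ gives vectors $\hat{\mathbf w}_1,\dots,\hat{\mathbf w}_\ell$ that are functions of $(m',y_{1:\ell})$ and satisfy $\mathbb E[\hat{\mathbf w}_i|z_{1:\ell}]=\mathbf w(z_i)$.

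Choose $\tau:=B/(18\kappa_0\Gamma)$. By (1) and (2), the expected length of $m'$ is at most $\ell B/2+O(\log\ell)$, which is at most $\ell B$ for large $\ell$.

*Step 3: a single round.* Consider the pair $(z,\hat{\mathbf w}):=(z_\iota,\hat{\mathbf w}_\iota)$. The vector $\hat{\mathbf w}$ is unbiased and finitely valued. By (1) and (2),
$$\sum_j\lambda_j\mathbb E[(\hat w_j-w_j)^2]\le54\kappa_0^2\Gamma^2/B.\tag{3}$$
The index $\iota$ is independent of $z_\iota$, and the $z_i$ are independent given $y_{1:\ell}$. Therefore
$$I(z;\hat{\mathbf w}|y)\le\frac1\ell\sum_iI(z_i;m'|y_{1:\ell})\le\frac1\ell I(z_{1:\ell};m'|y_{1:\ell})\le B\ln2.$$

*Step 4: the maximum over candidates.* Consider the error vectors $(\mathbb E[(\hat w_j-w_j)^2])_{j\le J}$ of all finitely valued unbiased $\hat{\mathbf w}$ with $I(z;\hat{\mathbf w}|y)\le B\ln2$. They form a convex set, since the errors are linear and the information is convex in the conditional law of $\hat{\mathbf w}$ given $z$.

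Suppose none of them has all coordinates below $D_0:=109\kappa_0^2\Gamma^2/B$. A separating hyperplane then gives a probability vector $\lambda'$ under which every error vector has average at least $D_0$. Applying (3) with $\lambda_j=(\lambda'_j+1/J)/2$ gives an error vector with $\lambda'$-average at most $108\kappa_0^2\Gamma^2/B$. This contradiction proves (a) with $\kappa=109\kappa_0^2$.

**Part (b).** Take any $(z,g)$ allowed in Definition 3.1, and generate $\hat{\mathbf w}$ independently of $g$ given $z$. Put $\bar g:=\mathbb E[g\,|\,\hat{\mathbf w},y]$. Then $\mathbb E[g_jw_j]=\mathbb E[g_j\hat w_j]=\mathbb E[\bar g_j\hat w_j]$, so
$$\sum_j(\mathbb E[g_jw_j])^2\le\mathbb E\|\bar g\|^2\,\max_j\mathbb E[\hat w_j^2].$$
By (F3), the independence of $g$ and $y$, and data processing,
$$\mathbb E\|\bar g\|^2\le2I(g;\hat{\mathbf w},y)=2I(g;\hat{\mathbf w}|y)\le2I(z;\hat{\mathbf w}|y).\qquad\square$$

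### B.2 Proof of Theorem 3.3

**Upper bound.** Fix $\mathbf w$ and $\Gamma>\mathcal G(\mathbf w)$. Apply Proposition 3.2(a) with $B=L/(2n)$ independently in each round. Given $y_{1:n}$, the mutual information between $z_{1:n}$ and $\hat{\mathbf w}_{1:n}$ is at most $L/2$ bits on average.

Apply (F5) for each value of $y_{1:n}$. By Jensen's inequality, the logger can convey $\hat{\mathbf w}_{1:n}$, with exactly the prescribed joint law, in expected length at most
$$L/2+\log_2(L/2+1)+5\le L,$$
where we used $L\ge20$. If $L/n\ge20$, the same calculation applies to each round separately.

The analyst outputs
$$\hat V_j:=\frac12+\frac1n\sum_{i=1}^n\hat w_{ij}\Big(r_i-\frac12\Big).$$
The summands are i.i.d. with mean $\mathbb E[w_jh]/2$ and second moment at most $\mathbb E[\hat w_j^2]/4$. Since $\mathbb E[\hat w_j^2]\le\mathbb E[w_j^2]+\kappa\Gamma^2/B$, the MSE is at most
$$\frac{\mathrm{Bias}_j(w_j)^2}4+\frac{\mathbb E[w_j^2]}{4n}+\frac{\kappa\Gamma^2}{2L}.$$
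Letting $\Gamma\downarrow\mathcal G(\mathbf w)$ and taking the infimum over $\mathbf w$ proves the upper bound.

**Lower bound.** Fix a scheme with finite worst-case MSE $R$, and include all its randomness in $\omega$. We construct weights whose objective value is at most $185R$.

*Step 1: the information in one round.* Let $U_i:=(\omega,m,y_{1:n},z_{1:i-1})$. Take an independent uniform index $\iota$, and set $z:=z_\iota$, $y:=y_\iota$, and $U:=(\iota,U_\iota)$. By independence of the rounds and the chain rule,
$$I(z;U|y)=\frac1n\sum_iI(z_i;m\,|\,\omega,y_{1:n},z_{1:i-1})\le\frac{H(m|\omega,y_{1:n})}n\le\frac{L\ln2}n.\tag{4}$$
For a function $h$ of $z$, write $\Pi h:=\mathbb E[h(z)|U]$. Below, $\|\cdot\|_2$ is the $L^2$ norm.

*Step 2: testing.* Fix $j$ and $h\in\mathcal H_j$. Let $P_h$ be the law of $(\omega,m,y_{1:n},r_{1:n})$ under Bernoulli rewards with mean $(1+h)/2$. Note that $0\in\mathcal H_j$.

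The law of $(\omega,m,y_{1:n})$ does not depend on $h$, and under $P_0$ the rewards are independent fair coins. The chain rule and (F2) give
$$\mathrm{KL}(P_h\|P_0)\le\sum_i\mathbb E_h\Big[\big(\mathbb E_h[h(z_i)\,|\,\omega,m,y_{1:n},r_{1:i-1}]\big)^2\Big]\le n\|\Pi h\|_2^2.$$
The last step is Jensen's inequality, because $r_{1:i-1}$ is independent of $z_i$ given $U_i$.

The two values differ by $v_j(h)/2$, where $v_j(h):=\mathbb E_{p(x)\pi_j(a|x)}[h]$. By (F1), $v_j(h)\le\rho:=\sqrt{32R}$ whenever $\sqrt{2n}\|\Pi h\|_2\le1$. Any other $h\in\mathcal H_j$ can be scaled down to meet this condition. Hence
$$v_j(h)-\rho\sqrt{2n}\,\|\Pi h\|_2\le\rho\qquad\text{for all }h\in\mathcal H_j.\tag{5}$$

*Step 3: duality.* Let $\mathcal B$ be the ball of radius $\rho\sqrt{2n}$ in the finite-dimensional range of $\Pi$. Inequality (5) says that
$$\max_{h\in\mathcal H_j}\ \min_{\hat w\in\mathcal B}\ \big\{v_j(h)-\mathbb E[\hat w\,h(z)]\big\}\le\rho.$$
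Both sets are compact and convex, and the objective is affine in each argument. By the minimax theorem and the symmetry of $\mathcal H_j$, there is a function $\hat w_j$ of $U$ such that
$$\mathbb E[\hat w_j^2]\le64nR,\qquad\sup_{h\in\mathcal H_j}|v_j(h)-\mathbb E[\hat w_jh(z)]|\le\rho.$$

Define $w_j(z):=\mathbb E[\hat w_j|z]$. Then $\mathrm{Bias}_j(w_j)^2\le32R$ and $\mathbb E[w_j^2]/n\le64R$. All the $\hat w_j$ are functions of the same $U$, so Proposition 3.2(b) and (4) give
$$\mathcal G(\mathbf w)^2\le2\cdot\frac{L\ln2}n\cdot64nR\le89LR.$$
Thus $\Psi(n,L)\le(32+64+89)R=185R$. $\square$

### B.3 Proof of Proposition 3.4

Write $w_j=c_jv_j$, where
$$c_j:=p(\phi_j(a)|x,\pi_j),\qquad v_j:=\min\{S,\,1/p(\phi_j(a)|x,\pi_0)\}.$$
By Assumption 2.2, the truncation has no effect when $c_j>0$. Each $c_j$ is a function of $y$, and $1\le v_1\le\dots\le v_J\le S$.

Fix a pair $(z,g)$ allowed in Definition 3.1 and a unit vector $\alpha\in\mathbb R^J$. It suffices to bound the mean of
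$$X:=\sum_j\alpha_jg_jw_j=\int_0^S\ \sum_{j:v_j>t}\alpha_jc_jg_j\ dt.$$
The inner sum runs over a suffix of $\{1,\dots,J\}$. Call the sum of $\alpha_j^2c_j^2$ over a suffix its *mass*, and let $M$ be the total mass. If $M=0$ then $X=0$, so assume $M>0$.

Put $k_0:=\lceil\log_2S\rceil$. For $0\le k\le k_0$, let $A_k$ be the maximum of $|\sum\alpha_jc_jg_j|$ over suffixes of mass at most $4^{-k}M$, divided by $2^{-k}\sqrt M$. Given $y$, the suffix sums form a martingale. Doob's inequality gives $\mathbb E[A_k^2|y]\le4$.

Let $\mu(t)$ be the mass of $\{j:v_j>t\}$, which is nonincreasing in $t$. For $k<k_0$, let $\ell_k$ be the length of the interval on which $4^{-k-1}M<\mu(t)\le4^{-k}M$. Let $\ell_{k_0}\le S$ be the length of the rest of $[0,S]$. Then
$$Q:=\sum_j\alpha_j^2w_j^2=\int_0^S2t\,\mu(t)\,dt\ge\frac14\sum_{k<k_0}\ell_k^24^{-k}M.$$
Also $\ell_{k_0}^24^{-k_0}M\le M\le Q$. By Cauchy-Schwarz,
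$$|X|\le\sum_{k=0}^{k_0}\ell_k2^{-k}\sqrt M\,A_k\le\Big(5Q\sum_{k=0}^{k_0}A_k^2\Big)^{1/2}.$$
A second application gives $(\mathbb EX)^2\le5\,\mathbb E[Q]\cdot4(k_0+1)\le20(k_0+1)\max_j\mathbb E[w_j^2]$. Taking the supremum over $\alpha$ and $(z,g)$ completes the proof. $\square$

### B.4 Proof of Proposition 4.1

Condition on $(x,a,r)$ in one round, and put $p:=p(e|x,\pi_0)$. Only rounds with $p(e|x,\pi)>0$ contribute, so we may assume $p\ge1/S$. After shuffling, the spare draws are i.i.d. given their number. Thus $\mathbb P(T\ge t)=\beta^t(1-p)^t$, and
$$\mathbb E[Z]=\sum_{t\ge0}(1-p)^t=\frac1p,$$
$$\mathbb E[Z^2]\le2\sum_{s\ge0}\beta^{-s}\sum_{t\ge s}(1-p)^t=\frac2p\cdot\frac{\beta}{p-1/(2S)}\le\frac4{p^2}.$$
Each RMIPS summand therefore has the MIPS summand as its conditional mean, and has conditional variance at most $3w(x,e)^2r^2$. Unbiasedness and the variance bounds follow, using $\mathbb E[w(x,e)^2]\le S$.

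To store the draws, write $N$ in unary and then the index of the multiset. This takes at most
$$N+2+\log_2\binom{K+N-1}{N}\le N+2+N\log_2\big(\mathrm e(1+K/N)\big)$$
bits, where $\mathrm e$ is Euler's number and the last term is zero at $N=0$. That term is concave and increasing in $N$, and $\mathbb EN=2S-1$. Since $1+K/(2S)\le K/S$, the expected length is at most
$$2S+1+2S\log_2(\mathrm eK/S)\le7S\log_2(K/S).\qquad\square$$

### B.5 Proof of Theorem 4.2

Let $\Lambda:=\log_2(K/S)\ge1$.

**Upper bound.** The constant $1/2$ has MSE at most $1/4$, and IPS has MSE at most $W/n$. Run RMIPS on the first $n':=\min\{n,\lfloor L/(7S\Lambda)\rfloor\}$ rounds. If $n'\ge1$, its MSE is at most
$$4S/n'\le4S/n+56S^2\Lambda/L.$$
If $n'=0$, then $S^2\Lambda/L>1$ and the constant estimate suffices.

**Lower bound.** Fix a scheme. We may clip its estimates to $[0,1]$.

*Step 1: the logging policy.* Let $k=2^s$ be the largest power of two not exceeding $S/3$, so that $k\ge4$ and $k>S/6$. Let $D:=\lfloor\Lambda\rfloor$. We use three kinds of actions:

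- *regular* actions $(u,b)$, with $u\in\mathbb F_2^s$ and $b\in\{\pm1\}^D$;
- *rare* actions $[u]$, with $u\in\mathbb F_2^s$;
- one *default* action.

There are $k2^D+k+1\le K$ of them. Any remaining actions are never played.

The context is uniform on a large finite set $\mathcal X$. Independently for each $x$, draw a uniform table $\xi(x)=(\xi_u(x))_{u\in\mathbb F_2^s}$ with rows in $\{\pm1\}^D$. The policy $\pi_0(\cdot|x)$ gives probability $1/(3k)$ to each action $(u,\xi_u(x))$ and probability $1/W$ to each rare action. The default action receives the remaining probability, which is at least $1/3$. Thus the logged propensity is a function of the logged action alone.

*Step 2: the embedding, target, and rewards.* A *query* is a pair $P=\{u_0,u_1\}$ of distinct elements of $\mathbb F_2^s$ together with an index $l\le D$. Write $\bar u:=\{u,\,u+u_0+u_1\}$ and define
$$\phi(u,b):=(\bar u,b_l),\qquad\phi([u]):=(\bar u,+1).$$
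All other actions share one further value, so there are $k+1\le S$ values.

Independently for each $x$, draw a label $f(x)$ that equals $+1$, $-1$, or $0$ with probabilities $1/4$, $1/4$, and $1/2$. The target plays $[u_0]$ if $f(x)=+1$ and at least one of $\xi_{u_0,l}(x)$ and $\xi_{u_1,l}(x)$ is $+1$. Otherwise it plays the default action. Assumption 2.2 and the bound $w(x,a)\le W$ hold for every realization.

For $\delta\in[0,1]$, rewards are Bernoulli with mean $(1+\delta f(x)h(x,e))/2$, where
$$h(x,e):=\xi_{u_0,l}(x)\,\xi_{u_1,l}(x)\,\mathbb I\{e=(P,+1)\}.$$
Assumption 2.1 holds as well. Over the random tables and labels, $V(\pi)$ has variance at most $1/|\mathcal X|$ and mean
$$\frac12+\frac\delta2\cdot\frac14\Big(\frac14-\frac12\Big)=\frac12-\frac\delta{32}.$$
We will compare a positive $\delta$ with $\delta=0$, for a fixed query.

*Step 3: reduction to distinct contexts.* Condition on the $n$ sampled contexts being distinct, and replace $V(\pi)$ by its mean. This changes the Bayes MSE by $o(1)$ as $|\mathcal X|\to\infty$, uniformly in the query and in $\delta$. For large $\mathcal X$, the conditional expected message length is at most $2L$.

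Add the list of sampled contexts and the tables of all unsampled contexts to the seed $\omega$, which only helps the analyst. The labels of unsampled contexts are independent of everything else and can be ignored. Write $\xi^i$, $f_i$, and $h_i$ for the table, the label, and the value of $h$ in round $i$. Let $F:=\{i:f_i\ne0\}$.

Since the labels are symmetric, the rewards are fair coins independent of $(\omega,\xi^{1:n},a_{1:n},F)$. The logger does not see the labels. Consequently, the joint law of
$$(\omega,\ \xi^{1:n},\ a_{1:n},\ r_{1:n},\ m,\ F)\tag{6}$$
depends on neither $\delta$ nor the query, and $F$ is independent of the other components. Given (6), Bayes' rule shows that the signs $f_i$, $i\in F$, are independent with means $\delta(2r_i-1)h_i$.

*Step 4: an information bound.* Let $C:=(\omega,a_{1:n},r_{1:n})$ and $F_i:=F\setminus\{i\}$. Define
$$I_i:=I\big(\xi^i;\,m\ \big|\ C,\,F_i,\,(\xi^j)_{j\in F_i}\big).$$
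We claim that
$$\sum_iI_i\le2H(m|C)\le4L\ln2.\tag{7}$$

To see this, generate $F=\{i:t_i\le1/2\}$ from independent uniform variables $t_i\in[0,1]$. Expand $I(\xi^{1:n};m|C)\le H(m|C)$ by the chain rule, in increasing order of $t_i$. With probability $1/2$, independently of $F_i$, we have $t_i>1/2$. In that case the term for round $i$ conditions on a superset of $F_i$. The tables are independent given $C$, so conditioning on more of them can only increase the information that $m$ carries about $\xi^i$. The expected term for round $i$ is therefore at least $I_i/2$, which proves (7).

Let $\mathcal F_i:=(C,m,F_i,(\xi^j)_{j\in F_i})$ and $\theta_{i,u',l}:=\mathbb E[\xi^i_{u',l}\,|\,\mathcal F_i]$. If $a_i=(u,b)$ is regular, the entries $\xi^i_{u',l}$ with $u'\ne u$ are independent fair signs given all of $\mathcal F_i$ except $m$. Mutual information is superadditive over independent variables, so (F2) gives
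$$\mathbb E\Big[\mathbb I\{a_i\text{ regular}\}\sum_{u'\ne u}\sum_{l\le D}\theta_{i,u',l}^2\Big]\le2I_i.\tag{8}$$

*Step 5: the analyst's view.* Fix a query. Call round $i$ a *hit* if $a_i=(u,b)$ with $u\in P$ and $b_l=+1$. In a hit, $h_i=\xi^i_{u',l}$, where $u'$ is the other element of $P$, and the target's action is determined by $f_i$. In any other round, $h_i=0$ unless $a_i\in\{[u_0],[u_1]\}$.

Reveal to the analyst $C$, $m$, $F$, and the tables of the rounds in $F$ that are not hits. The law of this information does not depend on $\delta$. Then reveal the signs $f_i$, $i\in F$, one at a time. The result determines the target's action at every sampled context, so it contains the analyst's actual data.

At $\delta=0$ each sign is fair given the past. For general $\delta$, its conditional mean is $\delta(2r_i-1)\mathbb E[h_i\,|\,\text{past}]$. In a hit $i\in F$, the past is a function of $\mathcal F_i$ and the earlier signs. Those signs and the event $i\in F$ are independent of $\xi^i$ given $\mathcal F_i$. The chain rule, (F2), and Jensen's inequality therefore bound the KL divergence between the views at $\delta$ and at $0$ by
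$$\mathrm{KL}\le\delta^2\Big(\frac{2n}W+\sum_i\mathbb E\big[\mathbb I\{i\text{ is a hit}\}\,\theta_{i,u',l}^2\big]\Big).$$

There are $k(k-1)D/2$ queries. For a regular action $(u,b)$, each pair $(u',l)$ with $u'\ne u$ corresponds to exactly one query with $u\in P$. The variables $\theta_{i,u',l}$ do not depend on the query. By (7) and (8), the average over queries of the sum above is at most
$$\frac{16L\ln2}{k(k-1)D}\le\frac{15L}{k^2D}.$$
For every query we also have
$$\mathrm{KL}\le\delta^2\sum_i\mathbb E[h_i^2]\le\delta^2n\Big(\frac2{3k}+\frac2W\Big)\le\frac{2\delta^2n}k.$$
Thus some query satisfies $\mathrm{KL}\le\delta^2Q$, where
$$Q:=\min\Big\{\frac{2n}k,\ \frac{2n}W+\frac{15L}{k^2D}\Big\}.$$

Take $\delta^2:=\min\{1,1/(2Q)\}$. Applying (F1) and letting $|\mathcal X|\to\infty$, we obtain
$$R^*(n,L)\ge\frac18\Big(\frac\delta{32}\Big)^2\gtrsim\min\Big\{1,\ \max\Big\{\frac Sn,\ \min\Big\{\frac Wn,\frac{S^2D}L\Big\}\Big\}\Big\}.$$
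Since $W\ge S$ and $D\ge\Lambda/2$, this is the claimed rate.

*Step 6: coordinate subsets.* Now let $\mathcal A=\{0,1\}^d$ with $d\ge6\log_2S$. Choose vectors $c_1,\dots,c_{5s}\in\mathbb F_2^s$ such that, for all distinct nonzero $v,v'$, some $c_t$ satisfies $\langle c_t,v\rangle=0$ and $\langle c_t,v'\rangle=1$. Such vectors exist, because a uniformly random choice fails with probability at most $4^s(3/4)^{5s}<1$.

This property has two consequences. The map $u\mapsto(\langle c_t,u\rangle)_{t\le5s}$ is injective, since $s\ge2$. And for each $v\ne0$, the vectors $c_t$ orthogonal to $v$ span $v^\perp$.

Use $5s$ coordinates of an action to store $(\langle c_t,u\rangle)_t$. Use $D:=d-5s-2\ge d/6$ coordinates to store $b$, with $b=(+1,\dots,+1)$ for rare actions. Use the last two coordinates as indicators of a rare action and of the default action.

For a query $(P,l)$, select $s-1$ of the first $5s$ coordinates whose vectors form a basis of $(u_0+u_1)^\perp$. Also select the coordinate storing $b_l$ and the default indicator. These $s+1\le\log_2S$ coordinates partition the actions of Step 1 exactly as $\phi$ does. Steps 1 to 5 apply with this value of $D$, and $D\ge\Lambda/6$. $\square$
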